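\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Multi-Way Relay Networks with an Orthogonal Uplink: One-Shot Bounds and the Exact Strong Converse Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a fixed number of nodes that exchange correlated sources through a relay, over an orthogonal uplink and a broadcast downlink. Alphabets are finite, and every node wants every source. Timo, Lechner, Ong and Johnson determined when the exchange can be made reliable for memoryless sources and channels. We allow arbitrary memory and determine the best success probability of a non-interactive code, up to a factor that is polynomial in the blocklength $n$. In the same generality, we give necessary and sufficient conditions for reliable communication that differ by $O(\log n)$ bits per block. For memoryless networks we obtain a single-letter formula for the exact strong converse exponent, and we show that interaction and output feedback do not change it. Finally, for two nodes, we show that separate source and channel codes lose at most a polynomial factor against joint non-interactive codes.
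\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{uppose} that $L\ge2$ nodes observe correlated sources $W_1,\ldots,W_L$ and that each wants to learn all of them. Every node has its own noisy channel to a relay; together these channels form an \emph{orthogonal uplink}. The Relay answers over a broadcast channel, the \emph{downlink}, with input $X_0$ and output $Y_l$ at Node~$l$. There are no other links.

Timo, Lechner, Ong and Johnson~\cite[Thm.~1]{Timo} solved the discrete memoryless version of this problem, building on work of Wyner, Wolf and Willems~\cite{Wyner} and of Tuncel~\cite{Tuncel}. Let $C_l$ be the capacity of the $l$-th uplink. With one channel use per source symbol, the error probability can be driven to zero if
\begin{equation}\label{eq:old}
H(W_S|W_{S^c})<\sum_{l\in S}C_l
\qquad\text{and}\qquad
H(W_{\sim l}|W_l)<I(X_0;Y_l)
\end{equation}
for every nonempty strict subset $S$ of the nodes, every $l$, and some input distribution common to all $l$. The non-strict inequalities are necessary. Related conditions are known for certain finite-field relay channels~\cite{Ong,OngTimo} and cooperative networks~\cite{Yassaee}. Han~\cite{HanNet} treats stationary ergodic sources on acyclic networks of point-to-point channels with the strong converse property.

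We strengthen the theorem of~\cite{Timo} in two ways. The first is to find the probability of success, and not only whether it tends to one. For independent messages on memoryless networks with a tight cut-set bound, Fong and Tan~\cite{Fong} and Kosut and Kliewer~\cite{Kosut} show that this probability decays exponentially outside the capacity region. The exact exponent is left open in~\cite{Fong}. Exact exponents are known for a single channel~\cite{Arimoto,Dueck,CKfeedback}, for Slepian-Wolf coding~\cite{Oohama}, and for source coding with a helper or with side information~\cite{Takeuchi,Watanabe}. We find the exact exponent of the memoryless multi-way relay network for every source and all channels.

The second is to remove the assumption of memorylessness. For a single arbitrary channel, Barman and Fawzi~\cite{Barman} show that a linear program gives the best success probability to within a constant factor. For networks there are linear programming converses~\cite{Jose} and one-shot achievability bounds~\cite{Liu}, but we know of no matching pair for the present problem. One obstacle is that the Relay is generally unable to decode the sources, so it may gain by forwarding soft information. Another is that $L$ decoders with different side information must succeed together. We give bounds that match to within a polynomial factor without assuming stationarity, ergodicity or a strong converse property. The main tool is a decomposition of a broadcast channel into few layers, each with a definite rate to every receiver.

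\medskip
\emph{Paper Outline:}
\begin{itemize}
\item \textbf{Section~\ref{sec:jsc}:} We define joint source-channel (JSC) codes and state three theorems, on the success probability, on reliable communication, and on the memoryless exponent. The proofs are in the appendices.
\item \textbf{Section~\ref{sec:sep}:} We prove a separation theorem for the success probability of two nodes.
\item \textbf{Section~\ref{sec:ex}:} We evaluate the results for additive noise with memory and for erasure downlinks.
\end{itemize}

\medskip
\emph{Notation:} All alphabets are finite, and $\log$ has base two. A \emph{cut} is a nonempty strict subset $S$ of $\{1,\ldots,L\}$. We write $W_S=(W_l)_{l\in S}$, ${\sim}l=\{l\}^c$ and $r(S)=\sum_{l\in S}r_l$. A sum $\sum_{w_S}$ is taken with $w_{S^c}$ held fixed, and a constraint on such a sum applies to every $w_{S^c}$. The number of inequalities in~\eqref{eq:old} is
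\[
m\triangleq 2^L-2+L\ \ge\ 2L .
\]

\section{Joint Source-Channel Coding}\label{sec:jsc}

\subsection{Setup}

We describe a single use of the network. Block codes, with or without memory, are the special case in which the alphabets are Cartesian powers.

The source $W=(W_1,\ldots,W_L)$ has an arbitrary pmf $p$ on $\set W=\set W_1\times\cdots\times\set W_L$. Uplink $l$ is a channel $q_l(z|x)$ with input $X_l$ and output $Z_l$. The downlink is a channel $q_0(y_1,\ldots,y_L|x)$. The noise in each of these $L+1$ channels is independent of the source and of the noise in the others.

A \emph{JSC code} consists of encoders $X_l=\phi_l(W_l)$, a relay map $X_0=\psi_0(Z_1,\ldots,Z_L)$, and decoders $\psi_l$. It \emph{succeeds} if $\psi_l(W_l,Y_l)=W$ for every $l$. Let $P^*$ be the largest success probability of a JSC code. Shared randomness does not increase $P^*$, since it can be fixed at its best value.

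Throughout, $J\ge1$ is any integer such that each $\set W_l$ and each channel input alphabet has at most $2^J$ elements. For blocks of length $n$ over fixed alphabets we take $J$ proportional to $n$.

We summarise each channel, and the source, by a function of rates measured in bits per block.

\medskip
\begin{definition}\label{def:pi}
Let $q(y_1,\ldots,y_d|x)$ be a channel with $d$ receivers. Its \emph{profile} at $s\in\mathbb R^d$ is
\[
\pi(s)\triangleq\max\ \E\Big[\min_{1\le i\le d}t_i(X,Y_i)\Big].
\]
The maximum is over input pmfs $P$ and \emph{tests} $t_i:\set X\times\set Y_i\to[0,1]$ satisfying
\begin{equation}\label{eq:test}
\sum_xP(x)\,t_i(x,y_i)\le2^{-s_i}\qquad\text{for all $i$ and $y_i$}.
\end{equation}
We write $\pi_l$ for the profile of uplink $l$, where $d=1$, and $\pi_0$ for that of the downlink, where $d=L$.
\end{definition}
\medskip

A profile is nonincreasing in each coordinate, equals one if all $s_i\le0$, and is at most $|\set Y_i|2^{-s_i}$. Scaling the tests shows that adding $g\ge0$ to every coordinate reduces it by a factor of at most $2^g$. In particular, it is positive.

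\medskip
\begin{definition}
The \emph{source profile} at $r,s\in\mathbb R^L$ is $\sigma(r,s)\triangleq\max\E[a(W)]$. The maximum is over $a:\set W\to[0,1]$ satisfying
\begin{equation}\label{eq:fibre}
\sum_{w_S}a(w)\le2^{r(S)}\ \text{ for every cut $S$},\qquad
\sum_{w_{\sim l}}a(w)\le2^{s_l}\ \text{ for every $l$}.
\end{equation}
\end{definition}

\subsection{Main Results}

The first theorem expresses $P^*$ through the profiles. Let
\[
\Gamma\triangleq\max_{r,s\in\{0,\ldots,J\}^L}\ \sigma(r,s)\,\pi_0(s)\prod_{l=1}^L\pi_l(r_l).
\]

\begin{theorem}\label{thm:product}
For every source, orthogonal uplink and downlink,
\[
\frac{\Gamma}{m\,4^{L+1}}\ \le\ P^*\ \le\ 2(L+1)(4J)^{2L}\,\Gamma .
\]
\end{theorem}
\medskip

Thus $\log P^*=\log\Gamma+O(\log n)$ for blocks of length $n$, uniformly over all sources and channels on given alphabets.

A multiplicative estimate cannot tell us when $P^*$ is close to one. The second theorem addresses that question. Put $h_S(w)\triangleq-\log p(w_S|w_{S^c})$. For $0<\theta<1$, let $R_l(\theta)$ be the largest integer $r$ with $\pi_l(r)\ge\theta$. For real $\gamma$, let $F(\theta,\gamma)$ be the probability that $W$ satisfies both
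\begin{subequations}\label{eq:cond}
\begin{gather}
h_S(W)+\gamma\le\sum_{l\in S}R_l(\theta)\qquad\text{for every cut $S$},\label{eq:condup}\\
\pi_0\big(h_{\sim1}(W)+\gamma,\ldots,h_{\sim L}(W)+\gamma\big)\ge\theta .\label{eq:conddown}
\end{gather}
\end{subequations}

\begin{theorem}\label{thm:reliable}
Let $\gamma=2L\lceil\log(2J)\rceil$. For every source, orthogonal uplink and downlink, and every $0<\theta<1$,
\[
\theta^{L+1}F(\theta,\gamma)-\frac mJ\ \le\ P^*\ \le\ 1-(1-\theta)^{L-1}\big[1-F(\theta,-\gamma)\big]+\frac mJ .
\]
\end{theorem}

\medskip
\begin{corollary}\label{cor}
Take any sequence of $L$-node networks indexed by $n$, with $J$ proportional to $n$, so that $\gamma=\gamma_n=O(\log n)$.
\begin{enumerate}
\item[(i)] $P^*\to1$ if $F(\theta,\gamma_n)\to1$ for every $\theta$, and only if $F(\theta,-\gamma_n)\to1$ for every $\theta$.
\item[(ii)] $P^*\to0$ if $F(\theta,-\gamma_n)\to0$ for every $\theta$, and only if $F(\theta,\gamma_n)\to0$ for every $\theta$.
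\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Let $n\to\infty$ in Theorem~\ref{thm:reliable}. For sufficiency, then let $\theta\to1$ in (i) and $\theta\to0$ in (ii).
\end{IEEEproof}
\medskip

The third theorem concerns memoryless networks. Here $p$ and $q_0,\ldots,q_L$ denote single-letter laws. The source emits $k\ge1$ i.i.d.\ symbols, each channel is used $n\ge1$ times, and $P^*(k,n)$ is the best success probability of a JSC code.

The converse holds for a larger class of codes. In an \emph{interactive code}, the $(L+1)n$ channel uses occur in any order fixed in advance. The Relay observes all outputs of all channels. Node~$l$ observes its source block, its own downlink outputs, and the outputs of its own uplink. Each input, and each final estimate, may depend on everything the terminal has observed so far. Let $P^*_{\rm int}(k,n)$ be the best success probability of such a code.

Let $Q$ be a pmf on $\set W$. For $e=0,\ldots,L$, let $V_e$ be a joint pmf for the input and the whole output of channel $e$, and put
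\[
D(V_e\|q_e)\triangleq\sum_{x,y}V_e(x,y)\log\frac{V_e(y|x)}{q_e(y|x)} .
\]
Let $\Delta(Q,V)$ be the largest of zero and the $m$ numbers
\[
kH_Q(W_S|W_{S^c})-n\sum_{l\in S}I_{V_l}(X_l;Z_l),\qquad
kH_Q(W_{\sim l}|W_l)-nI_{V_0}(X_0;Y_l),
\]
indexed by the cuts $S$ and the nodes $l$ respectively. Define
\begin{equation}\label{eq:E}
E(k,n)\triangleq\min_{Q,V_0,\ldots,V_L}\Big\{kD(Q\|p)+n\sum_{e=0}^LD(V_e\|q_e)+\Delta(Q,V)\Big\}.
\end{equation}

\begin{theorem}\label{thm:exponent}
For every memoryless source, orthogonal uplink and downlink there is a constant $c$ such that, for all $k,n\ge1$,
\[
(k+n)^{-c}\,2^{-E(k,n)}\ \le\ P^*(k,n)\ \le\ P^*_{\rm int}(k,n)\ \le\ 2^{-E(k,n)} .
\]
In particular, $-\frac1n\log P^*(n,n)\to E(1,1)$, and the same limit holds for interactive codes.
\end{theorem}
\medskip

The lower bounds of the three theorems are proved in Appendix~\ref{app:ach}, and the upper bounds in Appendix~\ref{app:conv}.

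\subsection{Remarks}

\emph{The Theorem of Timo et al.:} Both halves of~\cite[Thm.~1]{Timo} follow from these results. The objective in~\eqref{eq:E} vanishes exactly when $Q=p$, each $V_e$ agrees with $q_e$, and $\Delta=0$. Hence $E(1,1)=0$ if and only if the non-strict form of~\eqref{eq:old} holds. In every other case the success probability decays exponentially.

For the direct half, give a memoryless channel an i.i.d.\ input and fix $\rho_i<I(X;Y_i)$. Let $t_i$ indicate that the information density between the input block and the $i$-th output block is at least $n\rho_i$. Markov's inequality gives~\eqref{eq:test} with $s_i=n\rho_i$, and the law of large numbers gives $\pi(n\rho)\to1$. Also $h_S/n\to H(W_S|W_{S^c})$ in probability. So~\eqref{eq:old} implies $F(\theta,\gamma_n)\to1$ for every $\theta$, and Corollary~\ref{cor} applies.

\medskip
\emph{Computation:} Every profile value is the value of a linear program; see Lemma~\ref{lem:dual}. For $d=1$ it is the meta-converse of~\cite{PPV} in the form given by Matthews~\cite{Matthews}. Problem~\eqref{eq:E} is convex, because its objective is a maximum of convex functions. Indeed, up to linear terms,
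\begin{align*}
D(Q\|p)+H_Q(W_S|W_{S^c})&\quad\text{equals}\quad-H_Q(W_{S^c}),\\
D(V_l\|q_l)-I(X_l;Z_l)&\quad\text{equals}\quad-H(Z_l),\\
D(V_0\|q_0)-I(X_0;Y_l)&\quad\text{equals}\quad-H(Y_l)-H(Y_{\sim l}|X_0,Y_l).
\end{align*}

\medskip
\emph{The Downlink Condition:} In~\eqref{eq:conddown}, the rates and the input distribution vary with the source realisation, although the Relay need not learn that realisation. This is possible because
\[
h_{\sim l}(w)=-\log p(w)+\log p(w_l).
\]
A short header from each node therefore reveals the vector $(h_{\sim l}(w))_l$, to within one bit, up to a shift common to all coordinates. The Relay uses the largest shift that the downlink supports.

A fixed rate vector would not give a necessary condition. Suppose that a fair coin selects one of two nodes to hold $n$ uniform bits, while the other holds a blank. Let the uplinks be noiseless. Let the downlink deliver $n$ bits to a node of the Relay's choice and a blank to the other. Then $P^*=1$, and each $h_{\sim l}$ equals $n$ with probability $1/2$. However, \eqref{eq:test} at the blank outputs gives $\pi_0(s_1,s_2)\le2^{-s_1}+2^{-s_2}$, so $\pi_0(n-\gamma_n,n-\gamma_n)\to0$.

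\medskip
\emph{Sharpness:} The factor $J^{2L}$ in Theorem~\ref{thm:product} cannot be replaced by $o(J^{L-1})$; see Appendix~\ref{app:gap}. We do not determine the best power of $J$. Nor do we determine the dispersion, or the error exponent inside the region~\eqref{eq:old}.

\medskip
\emph{Earlier Techniques:} Our code keeps the architecture of~\cite{Timo}: Slepian-Wolf bins on the uplink, and Tuncel's joint decoding~\cite{Tuncel} on the downlink. Rounding a linear program to a random code follows~\cite{Barman}. The form of Corollary~\ref{cor} follows Han's point-to-point conditions~\cite{HanJSC}, and the headers are an instance of spectrum slicing, which is used for data exchange in~\cite{TVW}. The converse of Theorem~\ref{thm:exponent} conditions on success, as do Gu and Effros~\cite{Gu} and Tyagi and Watanabe~\cite{Tyagi}. The fixed-point step of Lemma~\ref{lem:layers} is modelled on the use of Sperner's lemma by Asekritova and Krugljak~\cite{Asekritova} in the interpolation of Banach lattices.

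\section{Separate Source-Channel Coding}\label{sec:sep}

For two nodes and memoryless laws, separate codes achieve reliable communication whenever~\eqref{eq:old} holds; for three nodes they need not~\cite{Timo}. We now take $L=2$ and compare success probabilities for arbitrary laws. Fix nonnegative integers $r=(r_1,r_2)$.

\subsection{Channel Coding}

A \emph{channel code} is a JSC code for two independent uniform messages of $r_1$ and $r_2$ bits. Let $P_{\rm ch}(r)$ be its best success probability.

\medskip
\begin{lemma}\label{lem:ch}
$P_{\rm ch}(r)\ge2^{-8}\,\pi_0(r_2,r_1)\,\pi_1(r_1)\,\pi_2(r_2)$.
\end{lemma}
\begin{IEEEproof}
For these messages, $a\equiv1$ satisfies~\eqref{eq:fibre} with $s=(r_2,r_1)$. Apply Theorem~\ref{thm:product}, in which $m4^{L+1}=2^8$.
\end{IEEEproof}

\subsection{Source Coding}

In a \emph{source code}, Node~$l$ maps $W_l$ to an index of $r_l$ bits. Each node estimates $W$ from its own source and both indices. Let $P_{\rm s}(r)$ be the best probability that both estimates are right.

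\medskip
\begin{lemma}\label{lem:src}
$P_{\rm s}(r)\ge2^{-8}\,\sigma\big(r,(r_2,r_1)\big)$.
\end{lemma}
\begin{IEEEproof}
Apply Theorem~\ref{thm:product} with noiseless uplinks of $r_1$ and $r_2$ bits and a noiseless downlink of $r_1+r_2$ bits. Uniform inputs and the tests $\ind{x=y}$ show that all three profiles equal one at these rates. Any code for this network yields a source code, since the indices determine the downlink output.
\end{IEEEproof}

\subsection{Separate Source and Channel Coding}

Connect the two codes by adding independent uniform offsets, known to both nodes, to the indices modulo $2^{r_l}$. The resulting messages are independent and uniform for every value of $W$. Both codes therefore succeed with probability $P_{\rm s}(r)P_{\rm ch}(r)$, and some fixed offsets do at least as well. Let $P_{\rm sep}\triangleq\sup_rP_{\rm s}(r)P_{\rm ch}(r)$.

\medskip
\begin{theorem}
For two nodes and every source, orthogonal uplink and downlink,
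\[
P_{\rm sep}\le P^*\le2^{27}J^4P_{\rm sep}.
\]
In particular, for memoryless laws and $k=n$, separate codes attain the exponent $E(1,1)$.
\end{theorem}
\begin{IEEEproof}
The first inequality was just shown. For $L=2$, the constraints~\eqref{eq:fibre} depend only on $\min\{r_1,s_2\}$ and $\min\{r_2,s_1\}$. Channel profiles are nonincreasing, so $\Gamma$ is attained with $s=(r_2,r_1)$. Lemmas~\ref{lem:ch} and~\ref{lem:src} give $P_{\rm sep}\ge2^{-16}\Gamma$, and Theorem~\ref{thm:product} gives $P^*\le2^{11}J^4\Gamma$.
\end{IEEEproof}

\section{Examples}\label{sec:ex}

\begin{example}[Additive noise with arbitrary memory]
Let $L=2$, let $W_1$ be uniform on $\{0,1\}^n$, and let $W_2=W_1\oplus N$. Let $Z_l=X_l\oplus N_l$ and $Y_1=Y_2=X_0\oplus N_0$. The words $W_1,N,N_0,N_1,N_2$ are independent, and the last four have arbitrary laws on $\{0,1\}^n$. Write $\Phi_N(b)$ for the total probability of the $2^b$ most likely values of $N$. Then
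\[
\log P^*=\max_{b\in\{0,\ldots,n\}}\Big\{\log\Phi_N(b)+\sum_{e=0}^2\log\Phi_{N_e}(n-b)\Big\}+O(\log n).
\]

To see this, take $J=n$ and $b=\min\{r_1,r_2,s_1,s_2\}$. If $a$ satisfies~\eqref{eq:fibre}, then $\nu\mapsto2^{-n}\sum_wa(w,w\oplus\nu)$ takes values in $[0,1]$ and has sum at most $2^b$. Hence $\sigma(r,s)\le\Phi_N(b)$, and the indicator of the $2^b$ most likely differences attains this. We may thus take all four rates equal to $b$. In the same way, $\nu\mapsto\sum_xP(x)t(x,x\oplus\nu)$ takes values in $[0,1]$ and has sum at most $2^{n-b}$. So channel $e$ has profile $\Phi_{N_e}(n-b)$, attained by a uniform input and the indicator of the most likely noise words. Now apply Theorem~\ref{thm:product}.
\end{example}

\medskip
\begin{example}[Dependence between downlink outputs]
The region~\eqref{eq:old} depends only on the marginals of the downlink. The exponent depends on its joint law. Let the sources be independent uniform bits and the uplinks noiseless binary channels. Let the downlink erase its binary input with probability $1/2$ at each node. Put $\rho=(L-1)k/n$, suppose that $1/2<\rho\le(1+2^{-1/L})^{-1}$, and write $H_2$ for binary entropy. Then
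\[
E(k,n)=\begin{cases}
n\,[1-H_2(\rho)]&\text{if all nodes have the same erasures},\\
Ln\,[1-H_2(\rho)]&\text{if their erasures are independent}.
\end{cases}
\]

Since $k<n$, uniform uplink inputs make the uplink terms irrelevant. The remaining objective is convex. It is invariant under flipping any source bit, flipping the downlink bit, and permuting the nodes. So we may take $Q$ uniform and $X_0$ uniform, with an erasure pattern independent of $X_0$ that spares each node with the same probability $\alpha$. Then $I(X_0;Y_l)=\alpha$. The least divergence is $\beta[1-H_2(\alpha)]$, where $\beta=1$ in the first case and $\beta=L$ in the second. Finally, $\beta[1-H_2(\alpha)]+\max\{0,\rho-\alpha\}$ decreases for $\alpha<\rho$ and increases for $\alpha>\rho$. A converse that uses only the downlink marginals can therefore miss the exponent by a factor of $L$.
\end{example}

\appendices

\section{Proofs of Theorems~\ref{thm:product}--\ref{thm:exponent} (Achievability)}\label{app:ach}

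\subsection{A One-Shot Code}

\subsubsection{Proof Outline}
One construction gives all three lower bounds. Each node sends a header and a bin index. The Relay decodes these and chooses its input distribution from the headers. All decoders search the same random list of source values and use the same random thresholds. Sharing the list and the thresholds makes the decoders tend to succeed together.

\medskip
\begin{lemma}\label{lem:code}
Let $b,r_1,\ldots,r_L$ be nonnegative integers, and let $g,\eta>0$. Let $\kappa_l:\set W_l\to\{0,\ldots,2^b-1\}$ be \emph{header} maps. Assign a vector in $\mathbb R^L$ to each tuple of headers, and write $s(w)$ for the vector assigned to $(\kappa_l(w_l))_l$. Suppose that $a:\set W\to[0,1]$ satisfies
\begin{equation}\label{eq:slack}
\sum_{w_S}a(w)\,2^{-r(S)}\le\eta\ \text{ for every cut $S$},\qquad
\sum_{w_{\sim l}}a(w)\,2^{-s_l(w)}\le\eta\ \text{ for every $l$}.
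\end{equation}
Then
\[
P^*\ge(1-m\eta)(1-2^{-g})^L\;\E\big[a(W)\,\pi_0(s(W))\big]\prod_{l=1}^L\pi_l(r_l+b+g).
\]
\end{lemma}
\medskip

The next four steps prove the lemma. All random choices in the construction are independent.

\subsubsection{Uplink Code}
Give each $w_l\in\set W_l$ a uniform bin index of $r_l$ bits. The \emph{message} of $w_l$ consists of its header and its bin index. Let $\mu(w)$ be the tuple of the $L$ messages of $w$.

Let $(P,t)$ attain $\pi_l(r_l+b+g)$. For each of the $2^{r_l+b}$ possible messages, draw a codeword $X\sim P$ and a threshold $U$ uniform on $[0,1]$. Node~$l$ sends the codeword of its message. The Relay selects the unique message with $U<t(X,Z_l)$, or a default message if there is no unique one.

The true message passes this test with probability $\pi_l(r_l+b+g)$. Given its codeword, its threshold and $Z_l$, each other message passes with probability at most $2^{-r_l-b-g}$, by~\eqref{eq:test}. Every message is therefore decoded correctly with probability at least $(1-2^{-g})\pi_l(r_l+b+g)$.

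\subsubsection{Downlink Code}
For each tuple $\mu$ of messages, let $(P^\mu,t^\mu_1,\ldots,t^\mu_L)$ attain $\pi_0$ at the vector assigned to the headers in $\mu$. Draw $X(\mu)\sim P^\mu$ and $U(\mu)$ uniform on $[0,1]$. The Relay sends the codeword of the tuple it has decoded. We say that $\mu$ \emph{passes at Node~$l$} if $U(\mu)<t_l^\mu(X(\mu),Y_l)$.

\subsubsection{Decoding}
Form a list $\set A\subseteq\set W$ by including each $w$ with probability $a(w)$. Node~$l$ outputs the unique $\tilde w\in\set A$ such that $\tilde w_l=W_l$ and $\mu(\tilde w)$ passes at Node~$l$. If there is no unique such value, it outputs a default.

\subsubsection{Error Analysis}
Fix $W=w$. Let $\set G$ be the event that $w\in\set A$, the Relay decodes $\mu(w)$, and $\mu(w)$ passes at every node. The threshold is common to the nodes, so
\[
\Prob[\set G]\ge a(w)\,\pi_0(s(w))\prod_{l=1}^L(1-2^{-g})\,\pi_l(r_l+b+g).
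\]
Condition on the membership of $w$, the bins of $w_1,\ldots,w_L$, the uplink codes, the pair $(X(\mu(w)),U(\mu(w)))$ and all channel outputs, at values for which $\set G$ occurs. The other memberships, bins and downlink pairs keep their original joint law. Decoding can then fail in only two ways.
\begin{enumerate}
\item[(i)] Some $\tilde w\in\set A\setminus\{w\}$ shares a coordinate with $w$ and has $\mu(\tilde w)=\mu(w)$. The coordinates where $\tilde w$ and $w$ differ form a cut $S$. A given $\tilde w$ causes this event with probability at most $a(\tilde w)2^{-r(S)}$. By~\eqref{eq:slack}, the total over all cuts is at most $(2^L-2)\eta$.
\item[(ii)] For some $l$, there is a $\tilde w\in\set A$ with $\tilde w_l=w_l$ whose tuple $\mu(\tilde w)\ne\mu(w)$ passes at Node~$l$. By~\eqref{eq:test}, a given $\tilde w$ does so with probability at most $a(\tilde w)2^{-s_l(\tilde w)}$. The total is at most $L\eta$.
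\end{enumerate}
Given $\set G$, the code thus succeeds with probability at least $1-m\eta$. Averaging over $w$ proves Lemma~\ref{lem:code}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:product} (Achievability)}

Let $(r,s)$ attain $\Gamma$, and let $a^*$ attain $\sigma(r,s)$. Apply Lemma~\ref{lem:code} with $b=0$, $g=1$, $s(w)\equiv s$, $\eta=1/(2m)$ and $a=\eta a^*$. Since $\pi_l(r_l+1)\ge\pi_l(r_l)/2$, we obtain $P^*\ge\frac12\cdot2^{-L}\cdot\frac1{2m}\cdot2^{-L}\,\Gamma$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:reliable} (Achievability)}

Assume $J>m$, as the bound is otherwise trivial. Put $b=g=\lceil\log(2J)\rceil$ and $\eta=2^{-g}\le1/(2J)$, so that $\gamma=2Lg$. Let $\set T$ be the set of $w$ with $p(w)>0$ that satisfy~\eqref{eq:cond} and have $p(w_l)>2^{-2J}$ for every $l$. Since $|\set W_l|\le2^J$,
\[
\Prob[W\in\set T]\ge F(\theta,\gamma)-L2^{-J}\ge F(\theta,\gamma)-\frac L{2J}.
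\]
We may therefore assume that $\set T$ is nonempty. Let $a$ be its indicator.

Put $r_l=R_l(\theta)-2g$, which is nonnegative by~\eqref{eq:condup} for $S=\{l\}$. On $\set T$ we have $h_S(w)\le r(S)+2g|S|-\gamma\le r(S)-g$. Hence $a(w)2^{-r(S)}\le\eta\,p(w_S|w_{S^c})$, which gives the first part of~\eqref{eq:slack}.

Use the headers $\kappa_l=\min\{\lfloor-\log p(w_l)\rfloor,\,2J-1\}$. Given a tuple of headers, let $\tau$ be the largest integer with
\[
\pi_0(\tau-\kappa_1,\ldots,\tau-\kappa_L)\ge\theta,
\]
and assign the vector $s_l=\tau-\kappa_l$. Take $w\in\set T$ and write $h=-\log p(w)$. Then
\[
h-\kappa_l-1<h_{\sim l}(w)\le h-\kappa_l .
\]
The integer $\tau'=\lfloor h\rfloor+\gamma-1$ thus has $\tau'-\kappa_l\le h_{\sim l}(w)+\gamma$ for every $l$. By~\eqref{eq:conddown} and monotonicity, $\tau\ge\tau'$. It follows that $s_l(w)\ge h_{\sim l}(w)+\gamma-2\ge h_{\sim l}(w)+g$. This gives the second part of~\eqref{eq:slack}.

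All $L+1$ profiles in the conclusion of Lemma~\ref{lem:code} are now at least $\theta$. Therefore
\[
P^*\ge\big(1-(m+L)\eta\big)\,\theta^{L+1}\,\Prob[W\in\set T]\ge\theta^{L+1}F(\theta,\gamma)-\frac{m+2L}{2J},
\]
and $2L\le m$ completes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:exponent} (Achievability)}

The objective of~\eqref{eq:E} is finite and continuous on the compact set of pmfs that respect the zeros of $p,q_0,\ldots,q_L$, and it is infinite elsewhere. Take a minimiser. Round its entries up or down so that $Q$ becomes a type with denominator $k$ and each $V_e$ a type with denominator $n$. Zero entries stay zero. Every divergence and mutual information is a fixed combination of entropies and linear terms, so the objective changes by $O(\log(k+n))$. We now use the standard size and probability estimates for type classes~\cite[Ch.~2]{CK}.

Put $r_l=\lceil nI_{V_l}(X_l;Z_l)\rceil$ and $s_l=\lceil nI_{V_0}(X_0;Y_l)\rceil$. At most $2^{kH_Q(W_S|W_{S^c})}$ sequences of type $Q$ have given components outside $S$. So $2^{-\Delta(Q,V)}$ times the indicator of the type class satisfies~\eqref{eq:fibre}, and
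\[
\sigma(r,s)\ge(k+1)^{-|\set W|}\,2^{-kD(Q\|p)-\Delta(Q,V)} .
\]

Consider any one of the channels, with input alphabet $\set X$, whole output alphabet $\set Y$, law $q$ and type $V$. Let $P$ be uniform on the input type class, which has at least $(n+1)^{-|\set X|}2^{nH_V(X)}$ elements. Let $t_i$ equal $\frac12(n+1)^{-|\set X|}$ on pairs of sequences whose joint type is the $(X,Y_i)$-marginal of $V$, and zero elsewhere. An output sequence belongs to at most $2^{nH_V(X|Y_i)}$ such pairs. The left side of~\eqref{eq:test} is thus at most $2^{-nI_V(X;Y_i)-1}$, so the tests are feasible at the chosen rates.

All tests are nonzero when the input and whole output have joint type $V$. This has probability at least $(n+1)^{-|\set X||\set Y|}2^{-nD(V\|q)}$. The profile is therefore at least
\[
\tfrac12(n+1)^{-|\set X|(1+|\set Y|)}\,2^{-nD(V\|q)} .
\]
Multiply these estimates and apply the lower bound of Theorem~\ref{thm:product}. Finally, $P^*\le P^*_{\rm int}$, because a JSC code is an interactive code in which all uplink uses come first. \hfill$\blacksquare$

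\section{Proofs of Theorems~\ref{thm:product}--\ref{thm:exponent} (Converse)}\label{app:conv}

\subsection{Preliminaries}

A \emph{kernel} is a nonnegative function $u(x,y)$ of an input $x$ and an output $y=(y_1,\ldots,y_d)$. A channel is a special case. Define
\[
\|u\|_0\triangleq\max_x\sum_yu(x,y),\qquad
\|u\|_i\triangleq\sum_{y_i}\max_x\sum_{y_{\sim i}}u(x,y)\quad(1\le i\le d).
\]
These quantities are monotone and subadditive in $u$, and
\begin{equation}\label{eq:norms}
\|u\|_0\le\|u\|_i\le|\set X|\,\|u\|_0 .
\end{equation}
We need three lemmas.

\medskip
\begin{lemma}\label{lem:dual}
Let $q$ be a channel with $d$ receivers and $|\set X|\le2^J$. For every $s\in\mathbb R^d$ there are kernels with $q=u_0+\cdots+u_d$ and
\begin{equation}\label{eq:split}
\|u_0\|_0+\sum_{i=1}^d2^{-s_i}\|u_i\|_i\le\pi(s).
\end{equation}
They can be chosen so that $u_i=0$ for each $i\ge1$ with $s_i=0$, and $u_0=0$ if some $s_i=J$.
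\end{lemma}
\begin{IEEEproof}
The profile $\pi(s)$ is the maximum of $\sum_{x,y}q(y|x)f(x,y)$ over nonnegative $P,f,f_1,\ldots,f_d$ with
\[
f(x,y)\le P(x),\qquad f(x,y)\le f_i(x,y_i),\qquad \sum_xP(x)\le1,\qquad \sum_xf_i(x,y_i)\le2^{-s_i}.
\]
To pass from Definition~\ref{def:pi} to this program, put $f_i=Pt_i$ and $f=P\min_it_i$. To pass back, increase $P$ to a pmf and put $t_i=\min\{1,f_i/P\}$ on its support.

Give the four families of constraints the nonnegative multipliers $u_0(x,y)$, $u_i(x,y)$, $\lambda$ and $\lambda_i(y_i)$. By linear programming duality, $\pi(s)$ is the minimum of $\lambda+\sum_i2^{-s_i}\sum_{y_i}\lambda_i(y_i)$ subject to
\[
\sum_{i=0}^du_i\ge q,\qquad \lambda\ge\sum_yu_0(x,y),\qquad \lambda_i(y_i)\ge\sum_{y_{\sim i}}u_i(x,y).
\]
Take an optimal solution and decrease the kernels pointwise until they sum to $q$. This gives~\eqref{eq:split}.

Next, merge into $u_0$ every $u_i$ with $s_i=0$. Then, if some $s_i=J$, merge $u_0$ into one such $u_i$. By~\eqref{eq:norms}, neither step increases the left side of~\eqref{eq:split}.
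\end{IEEEproof}
\medskip

Each piece in Lemma~\ref{lem:dual} is controlled in one norm. The next lemma produces pieces that are controlled in all $d+1$ norms at once.

\medskip
\begin{lemma}\label{lem:layers}
Let $q$ be as in Lemma~\ref{lem:dual}, and put $c_d=(d+1)2^{d+1}$. There are kernels $v^s$, indexed by $s\in\{0,\ldots,J-1\}^d$, that sum to $q$ and satisfy
\[
\|v^s\|_0\le c_d\,\pi(s),\qquad \|v^s\|_i\le c_d\,2^{s_i}\pi(s)\quad(1\le i\le d).
\]
\end{lemma}
\begin{IEEEproof}
We use the Poincar\'e-Miranda theorem~\cite{Kulpa}: continuous real functions $f_1,\ldots,f_d$ on $[0,J]^d$ have a common zero if each $f_i$ is nonpositive on the face $\xi_i=0$ and nonnegative on the face $\xi_i=J$.

For each $s\in\{0,\ldots,J\}^d$, take kernels $u_0^s,\ldots,u_d^s$ from Lemma~\ref{lem:dual}. Extend them to all $\xi\in[0,J]^d$ by multilinear interpolation on each unit cube. The kernels $u_i^\xi$ are continuous in $\xi$ and sum to $q$. For $i\ge1$, we have $u_i^\xi=0$ on the face $\xi_i=0$, and $u_0^\xi=0$ on the face $\xi_i=J$.

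Fix $(x,y)$. The functions $f_i(\xi)=u_i^\xi(x,y)-u_0^\xi(x,y)$ satisfy the hypothesis of the theorem. At a common zero $\xi$,
\[
u_0^\xi(x,y)=u_1^\xi(x,y)=\cdots=u_d^\xi(x,y)=\frac{q(y|x)}{d+1}.
\]
Assign $(x,y)$ to the lowest corner $s\in\{0,\ldots,J-1\}^d$ of one unit cube containing $\xi$. Let $v^s$ equal $q$ on the pairs assigned to $s$, and zero elsewhere. These kernels sum to $q$.

An interpolated value is a convex combination of the corner values. Hence, for \emph{every} $i\in\{0,\ldots,d\}$,
\[
v^s\le(d+1)\sum_{s'\in s+\{0,1\}^d}u_i^{s'}\qquad\text{pointwise}.
\]
At each of the $2^d$ corners, \eqref{eq:split} and $\pi(s')\le\pi(s)$ give $\|u_0^{s'}\|_0\le\pi(s)$ and $\|u_i^{s'}\|_i\le2^{s_i+1}\pi(s)$ for $i\ge1$. Apply $\|\cdot\|_i$ to the $i$-th pointwise bound.
\end{IEEEproof}
\medskip

Now fix a JSC code. Given kernels $v_0,\ldots,v_L$ on the alphabets of $q_0,\ldots,q_L$, define
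\begin{equation}\label{eq:A}
A(w)\triangleq\sum_{z,y}v_0\big(\psi_0(z),y\big)\prod_{l=1}^Lv_l\big(\phi_l(w_l),z_l\big)\,\ind{\psi_l(w_l,y_l)=w}.
\end{equation}
This is linear in each kernel. When $v_e=q_e$ for all $e$, it is the probability of success given $W=w$.

\medskip
\begin{lemma}\label{lem:count}
For every cut $S$ and node $l$,
\begin{align}
A(w)&\le\prod_{e=0}^L\|v_e\|_0,\label{eq:c0}\\
\sum_{w_S}A(w)&\le\|v_0\|_0\prod_{j\in S}\|v_j\|_1\prod_{j\in S^c}\|v_j\|_0,\label{eq:cS}\\
\sum_{w_{\sim l}}A(w)&\le\|v_0\|_l\prod_{j=1}^L\|v_j\|_0.\label{eq:cl}
\end{align}
\end{lemma}
\begin{IEEEproof}
For~\eqref{eq:c0}, drop all indicators and sum over $y$ and then over $z$.

For~\eqref{eq:cS}, keep the indicator of one node outside $S$. For $j\in S$, bound the factor $v_j$ by $\max_xv_j(x,z_j)$. Only the indicator now depends on $w_S$, and its sum over $w_S$ is at most one. Sum over $y$ and then over $z$.

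For~\eqref{eq:cl}, keep the indicator of Node~$l$. Sum over $y_{\sim l}$, maximise over the downlink input, and then sum over $z$. This gives
\[
A(w)\le\prod_{j=1}^L\|v_j\|_0\ \sum_{y_l}\ind{\psi_l(w_l,y_l)=w}\max_x\sum_{y_{\sim l}}v_0(x,y).
\]
The indicator has sum at most one over $w_{\sim l}$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:product} (Converse)}

Decompose all $L+1$ channels by Lemma~\ref{lem:layers}. Let $A_{r,s}$ be~\eqref{eq:A} with layer $r_l$ of uplink $l$ and layer $s$ of the downlink. By linearity, the code succeeds with probability $\sum_{r,s}\E[A_{r,s}(W)]$, a sum of $J^{2L}$ terms. Lemmas~\ref{lem:layers} and~\ref{lem:count} show that
\[
a(w)=\frac{A_{r,s}(w)}{c_L\,c_1^L\,\pi_0(s)\prod_l\pi_l(r_l)}
\]
takes values in $[0,1]$ and satisfies~\eqref{eq:fibre}. So $\E[a(W)]\le\sigma(r,s)$, and each term is at most $c_Lc_1^L\Gamma=2(L+1)16^L\,\Gamma$. \hfill$\blacksquare$

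\subsection{Proof of Theorem~\ref{thm:reliable} (Converse)}

Assume again that $J>m$. Let $\set B$ be the set of $w$ with $p(w)>2^{-(L+1)J}$ that violate~\eqref{eq:cond} with $-\gamma$ in place of $\gamma$. Since $|\set W|\le2^{LJ}$,
\begin{equation}\label{eq:bad}
\Prob[W\in\set B]\ge1-F(\theta,-\gamma)-2^{-J}.
\end{equation}
Partition $\set B$ into classes as follows. If $w$ violates an uplink inequality, label it with one violated cut $S$. Otherwise label it with the vector $s$ given by $s_l=\max\{0,\lceil h_{\sim l}(w)\rceil-\gamma\}$. Such a vector has $\pi_0(s)<\theta$ and $0\le s_l<(L+1)J$. There are at most $2((L+1)J)^L$ classes in all. We claim that each class $\set C$ satisfies
\begin{equation}\label{eq:class}
\Prob[\text{failure},\,W\in\set C]\ge(1-\theta)^{L-1}\,\Prob[W\in\set C]-2^{L-\gamma}.
\end{equation}

\emph{A class labelled by a cut $S$.} For $l\in S$, apply Lemma~\ref{lem:dual} to $q_l$ at the rate $R_l(\theta)+1$. This gives $q_l=u_{l,0}+u_{l,1}$, with $\|u_{l,0}\|_0<\theta$ and $\|u_{l,1}\|_1\le2^{R_l(\theta)+1}$. Regard $u_{l,i}(x,z)$ as the probability that uplink $l$ outputs $z$ together with a hidden flag $i$. Given any $w$, all flags in $S$ equal one with probability at least $(1-\theta)^{L-1}$.

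The probability that they all equal one and the code succeeds is $A(w)$, formed with $v_l=u_{l,1}$ for $l\in S$ and the true channels elsewhere. On $\set C$ we have $p(w_S|w_{S^c})<2^{-\gamma-\sum_{l\in S}R_l(\theta)}$. So~\eqref{eq:cS} gives $\sum_{w\in\set C}p(w)A(w)\le2^{|S|-\gamma}$, and~\eqref{eq:class} follows.

\emph{A class labelled by a vector $s$.} Apply Lemma~\ref{lem:dual} to $q_0$ at $s$, and expand the success probability over $u_0,\ldots,u_L$. By~\eqref{eq:c0}, the piece $u_0$ contributes at most $\theta\,\Prob[W\in\set C]$ on $\set C$. If $s_l=0$, then $u_l=0$. If $s_l>0$, then $p(w_{\sim l}|w_l)<2^{1-\gamma-s_l}$ on $\set C$, and $\|u_l\|_l\le2^{s_l}$. By~\eqref{eq:cl}, the piece $u_l$ then contributes at most $2^{1-\gamma}$. Since $2L\le2^L$ and $1-\theta\ge(1-\theta)^{L-1}$, we again obtain~\eqref{eq:class}.

Sum~\eqref{eq:class} over the classes and use~\eqref{eq:bad}. As $2^{-\gamma}\le(2J)^{-2L}$ and $J>L+1$, the additive losses total at most
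\[
2\Big(\frac{L+1}{2J}\Big)^L+2^{-J}\le\frac{L+2}{2J}\le\frac mJ .
\]
The failure probability is thus at least $(1-\theta)^{L-1}[1-F(\theta,-\gamma)]-m/J$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:exponent} (Converse)}

Fix a deterministic interactive code with success probability $P_{\rm c}>0$. Let $\mathbf W$ be the source block. Let $X[j]$ and $O[j]$ be the input and the whole output at the $j$-th channel use. The input $X[j]$ is a function of the past $K[j]\triangleq(\mathbf W,O[1],\ldots,O[j-1])$. From now on, all variables have their law \emph{conditioned on success}.

Let $Q$ be the average of the $k$ single-letter marginals of $\mathbf W$. Let $\set N_e$ be the set of the $n$ uses of channel $e$. When discussing that channel, let $T$ be uniform on $\set N_e$ and independent of everything else, and let $V_e$ be the law of $(X[T],O[T])$. Define
\begin{align*}
\delta_W&\triangleq kH(Q)-H(\mathbf W)\ \ge0,\\
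\delta_e&\triangleq nH(O[T]\,|\,X[T])-\sum_{j\in\set N_e}H(O[j]\,|\,K[j])
=nI\big(O[T];K[T],T\,\big|\,X[T]\big)\ \ge0,
\end{align*}
and put $\delta=\delta_W+\sum_e\delta_e$. The divergence of the conditioned law from the original law is $-\log P_{\rm c}$. Expanding it by the chain rule gives
\begin{align}
-\log P_{\rm c}&=-H(\mathbf W)-\sum_jH(O[j]\,|\,K[j])-k\,\E_Q[\log p]-n\sum_e\E_{V_e}[\log q_e]\notag\\
&=kD(Q\|p)+n\sum_eD(V_e\|q_e)+\delta .\label{eq:identity}
\end{align}
It remains to show that $\Delta(Q,V)\le\delta$. For every cut $S$, the bound $H(\mathbf W_{S^c})\le kH_Q(W_{S^c})$ gives
\begin{equation}\label{eq:need}
H(\mathbf W|\mathbf W_{S^c})\ge kH_Q(W_S|W_{S^c})-\delta_W .
\end{equation}

Consider an observer who starts with $\mathbf W_{S^c}$ and sees a function $O'[j]$ of each output, the function depending only on the channel. Let $G[j]$ be the observer's knowledge before use $j$. Then $(\mathbf W,G[j])$ is a function of $K[j]$. If the observer can finally recover $\mathbf W$, then
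\begin{equation}\label{eq:observer}
H(\mathbf W|\mathbf W_{S^c})=\sum_jI(\mathbf W;O'[j]\,|\,G[j])\le\sum_j\Big[H(O'[j]\,|\,G[j])-H(O'[j]\,|\,K[j])\Big].
\end{equation}
We bound the contribution of channel $e$ to the right side in two ways.
\begin{itemize}
\item[(a)] It is always at most $nI(O'[T];K[T],T)$. By the chain rule and data processing, this is at most $nI(X[T];O'[T])+\delta_e$.
\item[(b)] If $X[j]$ is a function of $G[j]$ for every $j\in\set N_e$, then $\sum_{j\in\set N_e}H(O'[j]\,|\,G[j])\le nH(O'[T]\,|\,X[T])$. The contribution is then at most $nI(O'[T];K[T],T\,|\,X[T])\le\delta_e$.
\end{itemize}

First let the observer see every output. It can compute the inputs of the Relay and of the nodes outside $S$. It recovers $\mathbf W$ by running the decoder of one such node. Use (a) for the uplinks in $S$ and (b) for the other channels. Then~\eqref{eq:need} and~\eqref{eq:observer} give
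\[
kH_Q(W_S|W_{S^c})-n\sum_{l\in S}I_{V_l}(X_l;Z_l)\le\delta .
\]
Next let the observer be Node~$l$, with $S={\sim}l$. Use (a) for the downlink and (b) for uplink $l$. The other uplinks contribute zero, so
\[
kH_Q(W_{\sim l}|W_l)-nI_{V_0}(X_0;Y_l)\le\delta .
\]
Hence $\Delta(Q,V)\le\delta$, and~\eqref{eq:identity} yields $-\log P_{\rm c}\ge E(k,n)$. \hfill$\blacksquare$

\section{Counterexample to a Constant Factor}\label{app:gap}

We show that $P^*/\Gamma$ can be at least a constant times $J^{L-1}$.

\medskip
\begin{example}
Let $N\ge2$ be a power of two. Node~$L$ has a constant source and a one-letter uplink. The other sources are independent, each with pmf $\lambda w^{-1/2}$ on $\{1,\ldots,N\}$, where $\lambda$ normalises. Their uplinks deliver an input $x\in\{1,\ldots,N\}$ with probability $x^{-1/2}$ and erase it otherwise. The downlink is noiseless with $N^{L-1}$ letters. We may take $J=(L-1)\log N$. Uncoded transmission gives
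\[
P^*\ge\Big(\lambda\sum_{w=1}^N\frac1w\Big)^{L-1}\ge(\lambda\ln N)^{L-1}.
\]

Put $M_l=2^{r_l}$ for $l<L$. For a feasible uplink test, the numbers $P(x)t(x,x)$ are at most $1/M_l$ and have sum at most one. The erasure output contributes at most $1/M_l$. Therefore
\[
\pi_l(r_l)\le\frac1{M_l}\Big(1+\sum_{x\le M_l}x^{-1/2}\Big)\le3M_l^{-1/2}.
\]
To bound $\sigma$, group the source values by $S=\{l<L:w_l>M_l\}$. A feasible $a$ has $\sum_{w_S}a(w)\le\prod_{l\in S}M_l$, also when $S$ is empty. The group $S$ thus contributes at most
\[
\prod_{l\in S}\lambda M_l^{1/2}\prod_{l<L,\ l\notin S}2\lambda M_l^{1/2}
\]
to $\E[a(W)]$. Summing over $S$ gives $\sigma(r,s)\le\prod_{l<L}3\lambda M_l^{1/2}$. So $\Gamma\le(9\lambda)^{L-1}$, and
\[
\frac{P^*}{\Gamma}\ge\Big(\frac{J\ln2}{9(L-1)}\Big)^{L-1}.
\]
\end{example}

\end{document}
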